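\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Imp}{\mathit{Imp}}
\newcommand{\peak}{\mathit{peak}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Blank Heat Maps: On the Limits of Explanatory Importance\\ for Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an instance has too many sufficient reasons to be listed, Audemard et al.\ propose to summarize them by a heat map, which gives each feature its explanatory importance: the proportion of sufficient reasons that contain it.
In this paper, we examine how much such a map is guaranteed to show when instances are uniformly distributed.
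We prove that it can be blank on almost all instances of both classes, even for a balanced classifier.
Take any linear classifier on $n$ Boolean features, each of which is necessary for at most a fraction $2^{-\mathrm{poly}(1/\eps)}$ of the instances; a large majority vote is an example.
We construct a decision tree, with $\mathrm{poly}(n/\eps)$ auxiliary features and of exponential size, that on a fraction $1-\eps$ of the instances makes the same prediction and gives every feature importance at most $\eps$.
This holds for sufficient reasons, minimal sufficient reasons and contrastive explanations at once, and it is impossible if some feature is necessary for more than a fraction $2\eps$ of the instances.
In the other direction, we show that on most instances of a balanced tree $T$, some feature belongs to a fraction $\Omega(1/\sqrt{\log|T|})$ of the sufficient reasons. For a single class, this bound is tight up to a factor $\log\log|T|$. For both classes together, the optimal rate remains open.
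\end{abstract}

\section{Introduction}

A standard way to justify a prediction is to exhibit a \emph{sufficient reason}, an irredundant set of characteristics of the instance that entails the prediction \cite{SCD,DH}. Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{source} showed that, even for a decision tree, one instance may have exponentially many sufficient reasons, and they observed that these reasons may be quite unlike one another. They therefore proposed to summarize the whole set. A feature is \emph{necessary} if all sufficient reasons contain it, and its \emph{explanatory importance} is the proportion of sufficient reasons that do. Plotting the importances gives a \emph{heat map}.

The same score was later studied as formal feature attribution \cite{YIS} and, up to normalization, as the Holler--Packel index \cite{BILVZ}. It has an axiomatic characterization, and in experiments \cite{BILVZ} it resists attacks that mislead LIME and SHAP \cite{Slack}. Related scores continue to be studied for decision trees \cite{HvB}.

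A heat map is useful when the sufficient reasons, however numerous, have something in common. This is the case in both constructions of \cite{source} with exponentially many reasons: there, every instance has a necessary feature, namely the last one tested on its path. We ask how far the diversity of sufficient reasons can be pushed. \emph{Can all the features have negligible importance, on almost all instances?}

For a nearly constant classifier, such as a long disjunction, the answer is clearly positive. For a balanced classifier, there is a reason to expect the opposite. Reimer's inequality \cite{Reimer} says that an event of probability $\alpha$ is certified by two disjoint sets of coordinates with probability at most $\alpha^2$. Thus, at least half of the instances of a balanced classifier do not have even two disjoint sufficient reasons.

In this paper, we show that the answer is nevertheless positive, for the uniform distribution on instances. Moreover, this happens arbitrarily close to very simple classifiers. For a large majority vote, every winning vote typically has importance close to $1$. Yet there is a decision tree, using auxiliary features, that almost always agrees with the majority vote and almost always gives every feature importance close to $0$. We call such a tree a \emph{mask}. Our main result (Proposition~\ref{prop:main}) determines which sequences of linear classifiers have masks of vanishing error: exactly those in which the largest probability for a feature to be necessary tends to $0$. Once the map is blank, prescribed importances can be painted on further features (Proposition~\ref{prop:paint}). Our masks are very large trees, and some growth is unavoidable: on most instances of a balanced tree $T$, the largest importance is $\Omega(1/\sqrt{\log|T|})$. This bound is nearly attained if only one class is considered (Propositions~\ref{prop:floor} and~\ref{prop:one}).

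The closest earlier constructions we know come from the analysis of Boolean functions. Benjamini, Schramm and Wilson \cite{BSW} built balanced functions that can be evaluated while each bit is read with small probability, and Gross \cite[Lemma 18]{Gross} gives a lower bound for the corresponding notion about certificates. In those results the probability is averaged over the instance, so every instance may still have necessary features of its own. Talagrand's random DNF \cite{Talagrand}, used by O'Donnell and Wimmer to approximate majority \cite{OW}, has well spread reasons on its positive instances, and we use it for Proposition~\ref{prop:one}. It does not handle the negative instances. Our problem requires that each instance be considered separately, that both classes be treated, and that the distribution be the uniform one on all sufficient reasons. To our knowledge, no earlier construction meets these three requirements. Ours borrows span programs from \cite{KW}, the amplification of a small bias from \cite{Valiant}, and the notion of load from quorum systems \cite{NW}.

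Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:floor} bounds the largest importance from below, Section~\ref{sec:mask} presents the masks, and Section~\ref{sec:concl} concludes. All proofs are gathered in a final appendix.

\section{Decision Trees, Explanations and Heat Maps}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the logarithm in base $2$. A \emph{classifier} is a function $f:\{0,1\}^n\to\{0,1\}$, and an \emph{instance} is a point $x\in\{0,1\}^n$. Fractions of instances always refer to the uniform distribution. A decision tree tests one variable at each internal node and has leaves labeled $0$ or $1$. Its size $|T|$ is its number of nodes. Every classifier on $n$ features is represented by a complete tree of depth $n$. A classifier is \emph{linear} if there are reals $a_i$ and $\theta$ such that $f(x)=1$ exactly when $\sum_i a_i(2x_i-1)\ge\theta$. For odd $n$, the majority vote $\Maj_n$ is the case $a_i=1$, $\theta=0$.

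Terms are viewed as sets of literals, and $t_x$ is the set of the $n$ literals true in $x$. A term $t\subseteq t_x$ \emph{forces} $f$ if $f$ is constant on the instances satisfying $t$.

\begin{definition}[Explanations]
A \emph{sufficient reason} for $x$ given $f$ is an inclusion-minimal term $t\subseteq t_x$ that forces $f$. It is a \emph{minimal sufficient reason} if no sufficient reason has fewer literals. A \emph{contrastive explanation} is an inclusion-minimal $t\subseteq t_x$ such that $t_x\setminus t$ does not force $f$. These three types are denoted $s$, $m$ and $c$.
\end{definition}

\begin{definition}[Explanatory Importance \cite{source}, Peak]
For $e\in\{s,m,c\}$, the \emph{explanatory importance} $\Imp_e(\ell,x,f)$ of a literal $\ell$ is the fraction of the explanations of type $e$ for $x$ given $f$ that contain $\ell$. (For $e=c$ we assume that $f$ is not constant.) The \emph{peak} of the heat map is
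\[
\peak_e(x,f)=\max_\ell \Imp_e(\ell,x,f).
\]
\end{definition}

The peak controls the similarity of explanations. If $t$ and $t'$ are independent uniformly chosen explanations of type $e$, then
\begin{equation}\label{eq:overlap}
\E|t\cap t'|=\sum_\ell \Imp_e(\ell,x,f)^2\le \peak_e(x,f)\cdot\E|t|.
\end{equation}

The $i$-th literal of $t_x$ is necessary, that is, has $\Imp_s=1$, if and only if $f(x)\ne f(x^i)$, where $x^i$ is $x$ with its $i$-th bit flipped.

\begin{definition}[Necessity Rate]
The \emph{necessity rate} of $f$, also known as its maximal influence, is
$\nu(f)=\max_i\Pr_x[f(x)\neq f(x^i)]$.
\end{definition}

\begin{example}\label{ex:fano}
Let $x=(1,1,1,1,1,1,0)$. Its sufficient reasons given $\Maj_7$ are the sets of four positive literals of $t_x$, so $\peak_s(x,\Maj_7)=2/3$. Now view the features as the points of the Fano plane, and let $f$ accept the instances whose true features contain a line. The sufficient reasons for $x$ given $f$ are the four lines that miss the last point. Each other point lies on two of them, so $\peak_s(x,f)=1/2$.
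\end{example}

\section{Bounding the Peak of a Heat Map}\label{sec:floor}

\paragraph{Small balanced trees have important features.}
Every sufficient reason meets every contrastive explanation. A short contrastive explanation therefore contains an important feature, and in a small tree short ones usually exist.

\begin{proposition}\label{prop:floor}
Let $T$ be a decision tree such that each class contains at least a fraction $\alpha>0$ of the instances, and let $0<\delta<1$. For at least a fraction $1-\delta$ of the instances $x$, and for $e\in\{s,m\}$,
\[
\peak_e(x,T)\ \ge\ \frac{\delta}{\sqrt{2\ln(1/\alpha)\,\log(|T|/\alpha)}}.
\]
\end{proposition}

\paragraph{The bound is nearly tight for one class.}
The random DNF of \cite{Talagrand,OW} gives the following example.

\begin{proposition}\label{prop:one}
Let $0<\delta<1$. For every sufficiently large odd $n$, there is a decision tree $T$ on $n$ features, of size $2^{n+1}-1$, such that at least a fraction $1-\delta$ of the instances $x$ satisfy $T(x)=\Maj_n(x)$ and, if $T(x)=1$,
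\[
\peak_s(x,T)=\peak_m(x,T)\le\frac{25\ln n}{\delta\sqrt n}.
\]
\end{proposition}

For fixed small $\delta$, this matches Proposition~\ref{prop:floor} on the positive instances up to a factor $O(\log\log|T|)$.

\section{Masking Linear Classifiers}\label{sec:mask}

\paragraph{Heat maps can be blank on both classes.}
We now require a low peak whatever the prediction and whatever the type of explanation.

\begin{definition}[Mask]
An \emph{$\eps$-mask} of a classifier $f(x)$ is a non-constant decision tree $T(x,y)$, over the features of $f$ and auxiliary features $y$, such that at least a fraction $1-\eps$ of the instances $(x,y)$ satisfy
\[
T(x,y)=f(x)\qquad\text{and}\qquad \peak_e((x,y),T)\le\eps\quad\text{for all } e\in\{s,m,c\}.
\]
\end{definition}

The bound applies to the auxiliary features as well, so a mask cannot work by moving the importance elsewhere.

\begin{proposition}\label{prop:main}
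There is an absolute constant $C$ such that the following holds for every $0<\eps\le 1/2$ and every linear classifier $f$ on $n$ features.
\begin{itemize}
\item[(a)] If $\nu(f)\le 2^{-(1/\eps)^{C}}$, then $f$ has an $\eps$-mask with at most $(n/\eps)^C$ features.
\item[(b)] If $\nu(f)>2\eps$, then $f$ has no $\eps$-mask.
\end{itemize}
\end{proposition}

Hence linear classifiers $f_1,f_2,\dots$ have $\eps_k$-masks for some $\eps_k\to0$ if and only if $\nu(f_k)\to0$. Since $\nu(\Maj_n)=O(1/\sqrt n)$, the majority vote has an $\eps$-mask with $\eps=(\log n)^{-\Omega(1)}$. This mask is balanced up to $\eps$. By (\ref{eq:overlap}), on almost every instance, two random sufficient reasons are almost disjoint. By Reimer's inequality, exact disjointness is impossible on about half of the instances or more.

\paragraph{Heat maps can be painted.}
On a blank map, one can display any intensities, carried by features that play no part in $f$.

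\begin{proposition}\label{prop:paint}
Let $f$ have an $\eps$-mask, with $0<\eps\le1/2$, and let $\pi_1,\dots,\pi_k\in[0,1]$. There are a decision tree $T$ and disjoint non-empty groups $G_1,\dots,G_k$ of auxiliary features such that the following holds on at least a fraction $1-2\eps$ of the instances, for $e\in\{s,m\}$. The tree agrees with $f$, each literal of the instance over $G_j$ has $\Imp_e$ within $\eps$ of $\pi_j$, and each literal outside the groups has $\Imp_e\le\eps$.
\end{proposition}

\paragraph{Building a mask.}
We first solve a weighted problem, in which the explanations and their multiplicities can be chosen freely.

\begin{definition}[Witness System]
Let $\Sigma$ be a finite set. A \emph{pattern} over $\Sigma^N$ assigns values of $\Sigma$ to some positions of $[N]$, and it \emph{covers} the strings that extend it. A \emph{witness system} is a pair $(w_0,w_1)$ of non-negative weight functions on patterns, such that $p$ and $p'$ disagree at some position whenever $w_0(p)>0$ and $w_1(p')>0$.

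The system \emph{certifies $z\in\Sigma^N$ as $\kappa\in\{0,1\}$ with load $\lambda$} if the patterns covering $z$ have total $w_\kappa$-weight exactly $1$ and, for each position, those among them that assign this position have total $w_\kappa$-weight at most $\lambda$.
\end{definition}

\begin{example}
In the Fano plane, let $w_\kappa(p)=1/8$ whenever the points to which $p$ assigns $\kappa$ form a line or the whole plane. The other points may be assigned $1-\kappa$ or left free. All remaining weights are $0$. Any two lines meet, so this is a witness system. The string $(1,\dots,1)$ is covered by eight patterns of positive weight. So is the instance $x$ of Example~\ref{ex:fano}: there are four lines, and the last point may be assigned $0$ or left free. Both strings are certified as $1$ with load $1/2$.
\end{example}

The construction has three stages.

First, the example is generalized with a random span program, which certifies almost every string of $b$ bits as its majority value with load $1/2$. Each additional losing vote halves the number of witnesses, and doubles the number of ways to add losing votes to them. The total weight is therefore constant. This constancy is what allows composition: if the children of a gate had unequal total weights, the heaviest ones would attract the load. With $d$ levels, we get load $2^{-d}$ for a recursive majority.

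Second, a recursive majority on $M$ bits agrees with the plain majority of a shuffled string once the margin is about $(4/3)^d\sqrt M$. We reach this margin by letting each block of features control about $(16/9)^d$ bits. The load of a block is then about $(16/9)^d2^{-d}=(8/9)^d$, which still tends to $0$.

Third, the weighted patterns are turned into sufficient reasons. Auxiliary features make them irredundant and reproduce their weights. One must also prevent several patterns from combining into unintended implicants. For this purpose, the possible values of a block are separated by thin regions where no value is defined.

\section{Conclusion}\label{sec:concl}

The diversity of sufficient reasons that motivates explanatory importance can be strong enough to defeat it. Under the uniform distribution, a linear classifier can be approximated by trees with blank heat maps unless one of its features is often necessary. Thus, knowing almost all the predictions of a model need not tell us anything about the importances of its features. These are worst-case statements, and we make no claim about trees produced by usual learning algorithms.

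The rate for two classes is not settled. For small $\eps$, an $\eps$-mask of a balanced classifier has size $2^{\Omega(1/\eps^2)}$ by Proposition~\ref{prop:floor}, while the smallest ones given by Proposition~\ref{prop:main} have size doubly exponential in $\mathrm{poly}(1/\eps)$. Our masks also rely on literals of both polarities, and we do not know whether a balanced monotone classifier can have blank heat maps on both classes.

\section*{Proofs}

\noindent{\bf Proof of Proposition \ref{prop:floor}}
\begin{proof}
Let $D(x)$ be the Hamming distance from $x$ to the other class. Every sufficient reason mentions one of the $D(x)$ features on which $x$ differs from a fixed closest instance of that class. So $\peak_e(x,T)\ge1/D(x)$ for $e\in\{s,m\}$. By Markov's inequality, it suffices to show that the expected distance to each class is at most $\sqrt{\ln(1/\alpha)\log(|T|/\alpha)/2}$.

We run Marton's coupling \cite{Marton} along the tree. Fix a class, of probability $\beta\ge\alpha$, and generate a uniform element $x'$ of it by following its path from the root. At a node $u$, the tested bit of $x'$ is $1$ with some conditional probability $q_u$. Draw the same bit of $x$ as a fair bit that differs from it with probability $|q_u-1/2|$. Once a leaf is reached, give $x$ and $x'$ the same fresh fair bits on all other features. Each bit of $x$ is fair given the past, so $x$ is uniform.

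A leaf of the class at depth $d$ is reached with probability $2^{-d}/\beta$. The entropy of this leaf is at most $\log|T|$, so $\E d\le\log(|T|/\beta)$. Its relative entropy with respect to the leaf of a uniform instance is $\ln(1/\beta)$. The chain rule and Pinsker's inequality give $2\,\E\sum_u(q_u-1/2)^2\le\ln(1/\beta)$, where the sum is along the path. By Cauchy--Schwarz, the expected distance between $x$ and $x'$ is
\[
\E\sum_u|q_u-1/2|\le\sqrt{\E d\cdot\ln(1/\beta)/2},
\]
which gives the required bound.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:one}}
\begin{proof}
Let $L=\lceil3\sqrt n\ln n/\delta\rceil$ and $k_0=(n-1)/2$. Form a DNF by taking each term of $L$ positive literals independently with probability $1/(n\binom{k_0}{L})$. The sufficient reasons for a positive instance are the chosen terms that it satisfies, and they all have the same size.

An instance with $k$ ones satisfies on average $\mu_k=\binom kL/(n\binom{k_0}L)$ terms. If $k\le k_0$, it is thus positive with probability at most $1/n$. For $k_0\le k<n$, we have $\mu_{k+1}/\mu_k=(1-L/(k+1))^{-1}\ge \exp(L/n)$. So if $k\ge k_0+\delta\sqrt n$, then $\mu_k\ge n^2$, and the number of satisfied terms containing a given true feature has mean $\mu_kL/k\ge n^{3/2}$. These counts are binomial. By Chebyshev's inequality and a union bound, except with probability $4n^{-2}+n^{-1/2}$, at least $\mu_k/2$ terms are satisfied and each feature is in at most $2\mu_kL/k$ of them. The peak is then at most $4L/k\le 8L/n\le25\ln n/(\delta\sqrt n)$.

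The instances with $k_0<k<k_0+\delta\sqrt n$ form a fraction at most $(\sqrt{2/\pi}+o(1))\delta$. For large $n$, the expected fraction of instances violating the statement is therefore below $\delta$. Fix a DNF achieving this, and represent it by a complete tree.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:main}}

\medskip
Lemmas~\ref{lem:half} and~\ref{lem:rec} carry out the first stage, Lemma~\ref{lem:lin} the second, and Lemmas~\ref{lem:sub} and~\ref{lem:real} the third. Lemma~\ref{lem:inf} relates the necessity rate to the weights. A \emph{$q$-random string} has independent bits, each equal to $1$ with probability $q$, and is drawn independently of any random system.

\begin{lemma}\label{lem:half}
For every sufficiently large odd $b$, there is a random witness system over $\{0,1\}^b$ such that, for every $q\in[0,1]$, a $q$-random string $z$ is certified as $\Maj_b(z)$ with load $1/2$, with probability at least $1-b^{-1/3}$.
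\end{lemma}

\begin{proof}
Write $b=2r-1$, and draw $\omega_0,\dots,\omega_b\in\mathbb F_2^r$ uniformly and independently. For disjoint $P,Q\subseteq[b]$, let $(P,Q)$ be the pattern assigning $1$ to $P$ and $0$ to $Q$. Start from zero weights.
\begin{itemize}
\item For each $P$ with $\sum_{i\in P}\omega_i=\omega_0$ and each $Q$ disjoint from $P$, add $2^{1-r}$ to $w_1(P,Q)$.
\item For each $u\in\mathbb F_2^r$ with $\langle u,\omega_0\rangle=1$, let $Q_u=\{i\in[b]:\langle u,\omega_i\rangle=1\}$. For each $P$ disjoint from $Q_u$, add $2^{1-r}$ to $w_0(P,Q_u)$.
\end{itemize}
For $P$ as in the first item and $u$ as in the second, $|P\cap Q_u|\equiv\langle u,\omega_0\rangle=1\pmod2$. So this is a witness system.

Let $\Delta=\lceil2\log b\rceil$. Fix $z$, let $A$ be its set of ones, and let $k=|A|$.

Suppose that $k\ge r+\Delta$. A family of $k-1$ random vectors fails to span $\mathbb F_2^r$ with probability at most $2^{r-k+1}$. So, except with probability $b2^{1-\Delta}\le2/b$, the family $(\omega_i)_{i\in A\setminus\{j\}}$ spans for every $j\in A$. Then $2^{k-r}$ subsets $P\subseteq A$ sum to $\omega_0$, and each $j\in A$ is in half of them. There are $2^{b-k}$ choices of $Q\subseteq[b]\setminus A$, and each $j\notin A$ is in half of them. The total weight is $2^{k-r}2^{b-k}2^{1-r}=1$, so $z$ is certified as $1$ with load $1/2$.

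Suppose that $k\le r-1-\Delta$. A family of $k+2$ random vectors is dependent with probability at most $2^{k+2-r}$. So, except with probability $2/b$, the family $(\omega_i)_{i\in A\cup\{0,j\}}$ is independent for every $j\in[b]\setminus A$. Then $2^{r-k-1}$ vectors $u$ satisfy $\langle u,\omega_0\rangle=1$ and $Q_u\cap A=\emptyset$, and each $j\notin A$ is in $Q_u$ for half of them. There are $2^k$ choices of $P\subseteq A$, and each $j\in A$ is in half of them. The total weight is again $1$, so $z$ is certified as $0$ with load $1/2$.

There remain $2\Delta$ values of $k$. The probability of each is largest when $q=k/b$, where it is $O(b^{-1/2})$ by Stirling's formula. The failure probability is thus $O(b^{-1/2}\log b)$, uniformly in $q$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $d\ge1$ and $0<\delta\le1/400$. There are an integer $M$ with $\delta^{-d}\le M\le(d/\delta)^{O(4^d)}$ and a random witness system over $\{0,1\}^M$ with the following property. If
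\[
|q-1/2|\ge(4/3)^d/\sqrt{\delta M},
\]
then, with probability at least $1-\delta$, a $q$-random string is certified with load $2^{-d}$, as $1$ if $q>1/2$ and as $0$ if $q<1/2$.
\end{lemma}

\begin{proof}
Let $B$ be the least odd integer that is at least $(2d/\delta)^3$ and at least a sufficiently large absolute constant. Consider a formula with $d$ levels of majority gates, where the root is at level $1$ and each gate at level $j$ has $b_j=B^{4^{j-1}}$ inputs. It has $M=b_1\cdots b_d$ distinct input bits, and $(b_j/B)^{1/3}$ gates at level $j$. Give each gate an independent system from Lemma~\ref{lem:half}.

\emph{Composition.} Suppose that a gate has system $(w_0,w_1)$, and that its $i$-th subformula has already received a system $(w^i_0,w^i_1)$. For each pattern $p$ of the gate, and each choice of a pattern $p_i$ of the $i$-th subformula for every position $i$ assigned by $p$, add $w_\kappa(p)\prod_i w^i_{p(i)}(p_i)$ to the $\kappa$-weight of the union of the $p_i$. Two positive contributions for opposite classes come from gate patterns that disagree at some $i$, so their patterns $p_i$ disagree. We thus obtain a witness system.

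Assume that each subformula certifies its input as $z_i$ with load $\lambda$, and that the gate certifies $z$ as $\kappa$ with load $1/2$. Only gate patterns $p$ covering $z$ contribute patterns covering the input, and each contributes $w_\kappa(p)$ in total. So the composed system certifies the input as $\kappa$ with load $\lambda/2$.

On a $q$-random string, the majority values entering any gate are independent and identically distributed. By Lemma~\ref{lem:half}, the probability that the system of some gate fails on these values is at most
\[
\sum_j(b_j/B)^{1/3}b_j^{-1/3}=dB^{-1/3}\le\delta/2.
\]
Otherwise, the string is certified as the value of the formula, with load $2^{-d}$.

\emph{Amplification.} By symmetry, assume $q>1/2$. Let $1/2+\varphi_b(\eta)$ be the probability that $\Maj_b$ accepts a $(1/2+\eta)$-random string. Then
\[
\varphi_b'(\eta)=b\binom{b-1}{(b-1)/2}2^{1-b}\,(1-4\eta^2)^{(b-1)/2}.
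\]
The coefficient is asymptotic to $\sqrt{2b/\pi}$, so it exceeds $0.79\sqrt b$ for $b\ge B$. For $0\le\eta\le1/(8\sqrt b)$, the last factor is at least $31/32$, and so $\varphi_b'(\eta)\ge\frac34\sqrt b$. Since $\varphi_b$ is increasing,
\[
\varphi_b(\eta)\ge\min\{\tfrac34\sqrt b\,\eta,\ \tfrac3{32}\}\qquad(0\le\eta\le1/2).
\]
By induction, each input of the root is $1$ with probability at least $1/2+\eta_1$, where
\[
\eta_1=\min\{(3/4)^{d-1}\sqrt{M/B}\,(q-1/2),\ 3/32\}\ \ge\ 1/\sqrt{\delta B}.
\]
By Chebyshev's inequality, the root has value $0$ with probability at most $1/(4B\eta_1^2)\le\delta/4$.
\end{proof}

A \emph{block coding} $\sigma$ of $n$ features consists of a partition of the features into non-empty blocks $B_1,\dots,B_N$, a set $\Sigma$ of at most $n$ \emph{states}, and maps $\sigma_j:\{0,1\}^{B_j}\to\Sigma\cup\{\bot\}$ such that:
\begin{itemize}
\item[(C1)] for $v\in\Sigma$, the set $\sigma_j^{-1}(v)$ is the intersection of an upward closed set and a downward closed set;
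\item[(C2)] flipping one bit never changes $\sigma_j$ from a state of $\Sigma$ to another state of $\Sigma$.
\end{itemize}
We write $\sigma(x)$ for the string of the $N$ values. Saying that it is certified includes saying that it contains no $\bot$.

\begin{lemma}\label{lem:lin}
For every $0<\delta\le1/400$, there is $\tau\ge2^{-(1/\delta)^{O(1)}}$ with the following property. Let $f$ be a linear classifier with $\sum_ia_i^2=1$ and $0\le a_i\le\tau$ for all $i$. There are a block coding $\sigma$ and a witness system that certifies $\sigma(x)$ as $f(x)$ with load $2\delta$, for at least a fraction $1-24\delta$ of the instances $x$.
\end{lemma}

\begin{proof}
Let $d$ be the least positive integer such that $R=\lceil\delta^{-8}(16/9)^d\rceil$ satisfies $R2^{-d}\le\delta$. Then $d=O(\log(1/\delta))$. Take $M$ and the random system from Lemma~\ref{lem:rec}, and set
\[
N=\Big\lfloor\frac M{8R}\Big\rfloor,\qquad h=\frac1{\delta^2R\sqrt N},\qquad\tau=\frac\delta{M^2}.
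\]
As $M\ge400^d$ and $R\le2^d$, we have $N\ge M/(16R)$. Also $\log M\le(1/\delta)^{O(1)}$, which gives the bound on $\tau$, and $n\ge\tau^{-2}\ge2R+1$.

Let $S=\sum_ia_i(2x_i-1)$. If $|\theta|>\delta^{-2}$, replace $\theta$ by the closest of $\pm\delta^{-2}$. By Chebyshev's inequality, this changes $f$ on at most a fraction $\delta$ of the instances. From now on, $|\theta|/h\le R\sqrt N\le M/8$.

\emph{The coding.} Cut the sequence of features each time the partial sum of the $a_i^2$ first reaches one of $1/N,\dots,(N-1)/N$. As $\tau^2\le1/(2N)$, each block sum $S_j=\sum_{i\in B_j}a_i(2x_i-1)$ has variance between $1/(2N)$ and $2/N$. Let $\Sigma=\{-R,\dots,R\}$, and let $v_j$ be the element of $\Sigma$ closest to $S_j/h$, with ties broken toward $0$. Put $\sigma_j=\bot$ if $S_j$ is at distance at most $\tau$ from one of the $2R$ points $(v+\frac12)h$, $-R\le v<R$. Otherwise put $\sigma_j=v_j$. Each state corresponds to an interval of values of $S_j$, which gives (C1). A flip changes $S_j$ by at most $2\tau$, which gives (C2).

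Call $x$ \emph{good} if no block has value $\bot$, $|S-\theta|\ge2\delta$, and $|h\sum_jv_j-S|\le\delta$. By the Berry--Esseen theorem, a sum of independent signs with coefficients at most $\tau$ and variance $V$ falls in a given interval of length $l$ with probability at most $(l+2\tau)/\sqrt V$. So the first condition fails with probability at most $2RN\cdot4\tau\sqrt{2N}\le\delta$, and the second with probability at most $4\delta+2\tau\le5\delta$.

For the third condition, the errors $hv_j-S_j$ are independent and symmetric. The $j$-th error has absolute value at most $h/2$ if $|S_j|\le hR$, and at most $|S_j|$ otherwise. Since $\E S_j^4\le3(2/N)^2$, their sum has variance at most
\[
N\Big(\frac{h^2}4+\frac{12}{N^2h^2R^2}\Big)=\frac1{4\delta^4R^2}+12\delta^4\le13\delta^4.
\]
The third condition thus fails with probability at most $13\delta^2\le\delta$. Altogether, $x$ is good with probability at least $1-7\delta$.

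\emph{From states to bits.} Draw an integer $U$ uniformly in $[-\sqrt M,\sqrt M]$, and let $\theta'$ be an integer closest to $\theta/h$. Map $v\in\Sigma^N$ to a string $Z(v)\in\{0,1\}^M$ as follows. Block $j$ owns $2R$ positions, where it writes $R+v_j$ ones followed by zeros. The other $M-2RN\ge3M/4$ positions hold constants, of which $\lfloor M/2\rfloor-RN-\theta'+U$ are ones. This is possible, because that number is within $M/8+\sqrt M+1\le3M/8$ of $(M-2RN)/2$. Finally, apply one uniformly random permutation to the positions. For fixed $v$ and $U$, the string $Z(v)$ is uniform among those with $W_0+U$ ones, where
\[
W_0=\lfloor M/2\rfloor-\theta'+\sum_jv_j.
\]

Fix a good $x$. Then $W_0-M/2$ has the sign of $S-\theta$, and
\[
|W_0-M/2|\ \ge\ \frac\delta h-1\ \ge\ \frac{\delta^3\sqrt{RM}}4-1\ \ge\ \frac{(4/3)^d\sqrt M}{4\delta}-1\ \ge\ (4/3)^d\sqrt{M/\delta}+3\sqrt M.
\]
Also $|W_0-M/2|\le M/4+1$. So the interval $I$ of center $W_0/M$ and radius $3/\sqrt M$ lies in $[0,1]$, and Lemma~\ref{lem:rec} applies to every $q\in I$, with class $f(x)$.

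Let $\gamma(W)$ be the probability that the random system fails to certify a uniform string with $W$ ones as $f(x)$ with load $2^{-d}$. Integrating Lemma~\ref{lem:rec} over $I$ gives
\[
\sum_W\gamma(W)\int_I\binom MWq^W(1-q)^{M-W}\,dq\ \le\ \frac{6\delta}{\sqrt M}.
\]
The integral is $1/(M+1)$ times the probability that a $\mathrm{Beta}(W+1,M-W+1)$ variable lies in $I$. This variable has mean within $1/M$ of $W/M$, and variance at most $1/(4M)$. When $|W-W_0|\le\sqrt M$, the probability is therefore at least $3/4$. Hence the sum of $\gamma(W)$ over these $W$ is at most $8\delta(M+1)/\sqrt M\le16\delta\sqrt M$. There are at least $\sqrt M$ such $W$, so $\E\gamma(W_0+U)\le16\delta$.

By averaging, we can fix the system, $U$ and the permutation so that, for all but a fraction $\delta+7\delta+16\delta$ of the instances, $\sigma(x)\in\Sigma^N$ and $Z(\sigma(x))$ is certified as the original $f(x)$ with load $2^{-d}$.

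\emph{From bits back to states.} Let $p$ be a bit pattern that agrees with the constants, and let $J$ be the set of blocks owning a position that $p$ assigns. Add $w_\kappa(p)$ to the $\kappa$-weight of each assignment of states to $J$ whose bits agree with $p$. Exactly one of these assignments covers $v$ if $p$ covers $Z(v)$, and none does otherwise. So total weights are preserved. Moreover, no $v$ is covered by patterns of positive weight for both classes, which means that we have a witness system over $\Sigma^N$. The load of a block is at most the sum of the loads of its positions, that is, at most $2R2^{-d}\le2\delta$.
\end{proof}

The next lemma records two standard facts.

\begin{lemma}\label{lem:sub}
(i) Let $g_1,\dots,g_k$ be non-constant functions on disjoint sets of features. The sufficient reasons for $x$ given $F(g_1,\dots,g_k)$ are obtained, each exactly once, by taking a sufficient reason for $(g_1(x),\dots,g_k(x))$ given $F$, and replacing each of its literals by a sufficient reason for $x$ given the corresponding $g_i$.

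(ii) Let $F$ and $G$ be on disjoint sets of features. The (minimal) sufficient reasons given $F\oplus\neg G$ are the unions of a (minimal) sufficient reason given $F$ and one given $G$. The contrastive explanations are those given $F$ together with those given $G$.
\end{lemma}

\begin{proof}
The functions $g_i$ that a term does not force can be given arbitrary values, independently of one another. So the term forces the composition if and only if the values of the $g_i$ that it forces are enough to force $F$. Likewise, a term forces $F\oplus\neg G$ if and only if it forces both $F$ and $G$. The statements follow by taking minimal sets.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\sigma$ be a block coding of $n$ features, let $(w_0,w_1)$ be a witness system over $\Sigma^N$, and let $0<\delta\le1/2$. There is a function $F(x,y)$ on $(n/\delta)^{O(1)}$ features such that, for at least a fraction $1-\delta$ of the $y$, the following holds. Whenever $\sigma(x)$ is certified as $\kappa$ with load $\lambda$, we have $F(x,y)=\kappa$ and $\peak_e((x,y),F)\le24\lambda+\delta$ for $e\in\{s,m\}$.
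\end{lemma}

\begin{proof}
Replace every weight larger than $1$ by $0$; all certified strings remain certified. Let $\rho$ be a positive integer, to be fixed in Step~4, and put
\[
H=\lceil4n\log(2n\rho)\rceil,\qquad k=H+n,\qquad K=H+2kn+\lceil2/\delta\rceil.
\]
We first use auxiliary variables, called \emph{switches}, and explain the instance $(x,\mathbf 1)$ where all switches are true. The \emph{value} of a term containing $j$ switches is $\rho^j$.

Given a list of at most $2^H$ entries, and a size between $H$ and $K$ for each entry, we can attach to the entries distinct sets of switches of these sizes, called \emph{tags}. To do so, write the index of the entry in binary by choosing one switch from each of $H$ pairs, and pad the set from a pool of $K-H$ further switches. Each list below has at most $(2n\rho)^{4n}\le2^H$ entries and gets its own switches. There are at most $2n^2+2$ lists, hence at most $8n^2K$ such switches.

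The construction does not depend on $x$. For its analysis, fix $x$ such that $\sigma(x)$ is certified as $\kappa$ with load $\lambda$.

\emph{Step 1: one block.} For $j\in[N]$ and $v\in\Sigma$, write $\sigma_j^{-1}(v)=\mathcal U\cap\mathcal D$ as in (C1). Make a list with $(n\rho)^{|P|}$ copies of each $P\subseteq B_j$ that is the set of ones of an element of $\mathcal U$, with tags of size $k-|P|$. Let $E^+_{j,v}$ be the DNF having one term per entry, made of its tag and the positive literals over $P$. Define $E^-_{j,v}$ in the same way from the sets of zeros of elements of $\mathcal D$, using negative literals over $B_j$. Then $E_{j,v}=E^+_{j,v}\wedge E^-_{j,v}$ implies $\sigma_j=v$.

For $v=\sigma_j(x)$, call \emph{$j$-proof} the union of a term of $E^+_{j,v}$ and a term of $E^-_{j,v}$, both true in $(x,\mathbf1)$. In each of the two DNFs, every variable has a single polarity. So a subterm of the instance implies $E_{j,v}$ if and only if it contains a $j$-proof. Each $j$-proof has $2k$ literals.

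The terms coming from a set $P$ have total value $(n\rho)^{|P|}\rho^{k-|P|}=\rho^kn^{|P|}$. The usable sets $P$ are subsets of the set of ones of $x$ in $B_j$, and this whole set is usable. The same holds for the zeros. Hence the total value of the $j$-proofs lies between
\begin{equation}\label{eq:block}
\rho^{2k}n^{|B_j|}\qquad\text{and}\qquad\rho^{2k}(n+1)^{|B_j|}.
\end{equation}

\emph{Step 2: patterns.} For each class $\iota\in\{0,1\}$, make a list in which each pattern $p$, with domain $J$, has
\[
\lfloor2^{N+1}w_\iota(p)\rfloor\cdot n^{\,n-\sum_{j\in J}|B_j|}
\]
copies, with tags of size $K-2k|J|$. Let $D_\iota$ be the disjunction, over the entries, of the conjunction of the tag with $\bigwedge_{j\in J}E_{j,p(j)}$. A \emph{full proof} is the union of the tag of an entry of $D_\kappa$ whose pattern covers $\sigma(x)$, and of one $j$-proof for each $j$ in the domain of this pattern. Full proofs imply $D_\kappa$ and have exactly $K$ literals. Because of the tags, different choices give different full proofs.

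We claim that every subterm $t$ of $(x,\mathbf 1)$ implying $D_\kappa$ contains a full proof. Extend $t$ to an assignment as follows. Set to $0$ the free switches of the list of $D_\kappa$. Then treat each block $j$, with the switches of its formulas $E_{j,v}$, separately.
\begin{itemize}
\item If $t$ contains a $j$-proof, extend it arbitrarily. Then $E_{j,v}$ holds only for $v=\sigma_j(x)$.
\item If it does not, and all extensions of $t$ give the block the state $\sigma_j(x)$, choose an extension falsifying $E_{j,\sigma_j(x)}$. Then all the $E_{j,v}$ are false.
\item Otherwise, walk from $x$ to an extension with a different value of $\sigma_j$, flipping one free feature of the block at a time. By (C2), the first change leads to $\bot$. Stop there; again all the $E_{j,v}$ are false.
\end{itemize}
The resulting assignment satisfies $D_\kappa$, through some entry. The tag of this entry is contained in $t$, and all the blocks of its pattern fall under the first case. This proves the claim.

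By (\ref{eq:block}) and $(1+1/n)^n\le3$, the full proofs coming from a pattern $p$ covering $\sigma(x)$ have total value between $1$ and $3$ times $\lfloor2^{N+1}w_\kappa(p)\rfloor n^n\rho^K$. At most $2^N$ patterns cover $\sigma(x)$, and their weights sum to $1$. Therefore:
\begin{equation}\label{eq:val}
\begin{array}{l}
\text{all full proofs together have value at least }2^Nn^n\rho^K;\\[2pt]
\text{those mentioning a given feature of }x\text{ have value at most }6\lambda\,2^Nn^n\rho^K.
\end{array}
\end{equation}

\emph{Step 3: one classifier for both classes.} Let $g$ be the function of the original features that is true when the states of the blocks match some pattern of positive $w_1$-weight. Then $D_1$ implies $g$, and $D_0$ implies $\neg g$ by the definition of a witness system. With one more switch $y_*$, define
\[
F_0=\big(g\wedge(D_1\vee y_*)\big)\ \vee\ \big(\neg g\wedge\neg(D_0\vee y_*)\big).
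\]
When $y_*=1$ we have $F_0=g$. A full proof exists, so $F_0(x,\mathbf1)=g(x)=\kappa$.

Let $t$ be a subterm of $(x,\mathbf 1)$ that forces $F_0$. Its extensions with $y_*=1$ show that its literals over the original features force $g$. If $y_*\notin t$, its extensions with $y_*=0$ then show that $t$ implies $D_\kappa$, so $t$ contains a full proof. Conversely, full proofs force $F_0$, and they all have the same size. So the sufficient reasons without $y_*$ are exactly the full proofs. If $y_*\in t$, all other switches of $t$ are redundant. So at most $2^n$ sufficient reasons contain $y_*$, and they contain no other switch.

\emph{Step 4: removing the switches.} Obtain $F$ from $F_0$ by replacing $y_*$ by the condition that at least $K+1$ of $4K+4$ fresh features are true, and every other switch by a disjunction of $2\rho$ fresh features. Call $y$ \emph{good} if this condition holds and each disjunction has between $(1-\frac1{2K})\rho$ and $(1+\frac1{2K})\rho$ true features. By Chebyshev's inequality, $y$ fails to be good with probability at most
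\[
\frac1{K+1}+8n^2K\cdot\frac{2K^2}\rho.
\]
Since $K=O(n^2\log(2n\rho)+1/\delta)$, we can choose $\rho\le(n/\delta)^{O(1)}$ such that $\rho\ge\max\{32n^2K^3,2^{10}\}/\delta$. The failure probability is then at most $\delta$, and $F$ has $(n/\delta)^{O(1)}$ features.

Let $y$ be good, so that $F(x,y)=\kappa$. By Lemma~\ref{lem:sub}(i), each full proof yields sufficient reasons with $K$ literals, whose number is between half and twice its value. Call these reasons \emph{short}. By (\ref{eq:val}), there are at least $\rho^K$ of them, and each feature of $x$ occurs in a fraction at most $24\lambda$. Each feature of a disjunction occurs in a fraction at most $2/\rho\le\delta/2$, and the features replacing $y_*$ occur in none.

All other sufficient reasons have more than $K$ literals, so the short ones are exactly the minimal ones. The number of other reasons is at most $2^n2^{4K+4}\le2^{9K}\le\frac\delta2\rho^K$. Including them raises each importance by at most $\delta/2$.
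\end{proof}

A bound of the following kind appears in \cite{MORS}. We include a short proof.

\begin{lemma}\label{lem:inf}
Let $f$ be linear, with $\sum_ia_i^2=1$ and $a_1\ge a_i\ge0$ for all $i$, and let $\alpha=\Pr[f=1]$. Then $\alpha(1-\alpha)a_1^2\le3\nu(f)$.
\end{lemma}

\begin{proof}
Let $S'=\sum_{i\ge2}a_i(2x_i-1)-\theta$. The first feature is necessary exactly when $S'\in[-a_1,a_1)$, so this event has probability at most $\nu=\nu(f)$. Let $\psi$ be $S'/a_1$ truncated to $[-1,1]$. Outside the event, $\psi=2f-1$, so $\|2f-1-\psi\|_2\le2\sqrt\nu$.

A flip changes $S'$ by at most $2a_1$, so it cannot make $S'$ jump over the interval. Hence flipping $x_i$ changes $\psi$ with probability at most $2\nu$, and by at most $2a_i/a_1$. The Poincar\'e inequality on the cube gives
\[
\mathrm{Var}\,\psi\le\frac14\sum_i\E\big(\psi(x)-\psi(x^i)\big)^2\le2\nu/a_1^2.
\]
The standard deviation $2\sqrt{\alpha(1-\alpha)}$ of $2f-1$ is thus at most $(2+\sqrt2)\sqrt\nu/a_1$, and $(2+\sqrt2)^2<12$.
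\end{proof}

We can now complete the proof of Proposition~\ref{prop:main}.

\begin{proof}
(a) Let $\delta=\eps/200$, and take $\tau$ from Lemma~\ref{lem:lin}. For $C$ large enough, the hypothesis gives $\nu(f)\le\eps\tau^2/12$. We first find a function $F$ on $n'\le(n/\eps)^{O(1)}$ features that, on a fraction at least $1-\eps/2$ of the instances, agrees with $f$ and has $\peak_s,\peak_m\le\eps$.

If one class of $f$ has probability at most $\eps/2$, take $F$ constant; its only sufficient reason is the empty term. Otherwise $\alpha(1-\alpha)\ge\eps/4$, where $\alpha=\Pr[f=1]$. After rescaling the weights and negating and reordering features, Lemma~\ref{lem:inf} gives $0\le a_i\le\tau$ for all $i$. Lemmas~\ref{lem:lin} and~\ref{lem:real} then provide $F$, with peaks at most $49\delta\le\eps$ and failure probability at most $25\delta\le\eps/2$.

It remains to handle contrastive explanations. Let $a=n'+1$, $b=\lceil1/\eps\rceil$ and $r=\lceil8ab/\eps\rceil$. On fresh features, put
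\[
G=\bigvee_{i\le a}\ \bigwedge_{j\le b}\ \bigvee_{l\le r}u_{ijl}.
\]
By Chebyshev's inequality, except with probability $4ab/r\le\eps/2$, each of the $ab$ clauses has at least $r/4\ge b$ true features. Assume that this holds.

A sufficient reason given $G$ chooses one index $i$, and one true feature in each of its clauses. These reasons all have size $b$, and each feature occurs in a fraction at most $1/b$ of them. A contrastive explanation given $G$ chooses one clause for each $i$, and takes all its true features. There are $b^a$ of them, and each feature occurs in a fraction at most $1/b$. Finally, $F$ has at most $2^{n'}\le b^a/b$ contrastive explanations. By Lemma~\ref{lem:sub}(ii), a complete tree for $F\oplus\neg G$ is an $\eps$-mask of $f$. It has $(n/\eps)^{O(1)}$ features.

(b) Suppose that $T$ is an $\eps$-mask, and that $f(x)\ne f(x^i)$ with probability greater than $2\eps$. By a union bound, for some such $x$ and some $y$, both $(x,y)$ and $(x^i,y)$ satisfy the conditions defining a mask. Then $T(x,y)\neq T(x^i,y)$, so $\peak_s((x,y),T)=1>\eps$, a contradiction.
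\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:paint}}
\begin{proof}
Let $\pi'_j$ be the point of $[\eps/2,1-\eps/2]$ closest to $\pi_j$. Let $G_j$ consist of $r$ fresh features, and let $r_j=\lfloor\pi_j'r/2\rfloor$. Let $g_j$ be true when $G_j$ has at least $r_j$ ones and at least $r_j$ zeros. When $g_j$ is true, its sufficient reasons are the subterms with exactly $r_j$ positive and $r_j$ negative literals. If $G_j$ has $l$ ones, the positive literals of the instance thus have importance $r_j/l$, and the negative ones $r_j/(r-l)$, for both types $s$ and $m$.

By the law of large numbers, for $r$ large enough, with probability at least $1-\eps$ all the $g_j$ are true and all these importances are within $\eps/2$ of the corresponding $\pi_j'$. Let $T_0$ be an $\eps$-mask of $f$. By Lemma~\ref{lem:sub}(ii), any tree $T$ for $T_0\oplus\neg g_1\oplus\dots\oplus\neg g_k$ has the stated properties.
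\end{proof}

\end{document}
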